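\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,tabularx,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xb}{\bar{x}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hT}{\hat{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rat}{\mathbf{1}_{P_R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\title{Reward Fractions of Power Adjusting Attacks\\ Without the Key Renewal Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doger and Ulukus determined the reward fractions of the Temporary Power Adjusting Withholding (T-PAW) attack under three pool payout schemes: Pay-Per-Last-N-Shares (PPLNS), Proportional (PROP) and exponential-decay (EXP). We give a simpler proof of this result in the same model, in which blocks are Poisson, shares form a continuous flow, and the target pool has positive honest hashpower. The proof rests on one observation: a block found by an honest pool member restarts the attack in every phase. We mark some of these blocks so that the marks form a Poisson process in units of pool work. Before the last mark, the expected adversarial fraction of the work is exactly its long-run average. The large-window PPLNS formula then follows from one linear equation, with no renewal equation and no renewal theorem, and it comes with an explicit exponentially decaying error bound. We obtain the PROP formulas from two scalar equations by setting the decay rate to zero in the EXP recursion. That recursion and the revenue ratios of Power Adjusting Hopping are proved along the original lines, so that the paper is self-contained.
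\end{abstract}

\section{Introduction}
A mining pool divides the reward of each block it finds among its members according to the shares they have submitted~\cite{rosenfeld}. A member can exploit this by withholding blocks and by moving hashpower between the pool and solo mining. Fork After Withholding (FAW)~\cite{faw}, Power Adjusting Withholding (PAW)~\cite{paw} and Temporary PAW (T-PAW)~\cite{tpaw} are increasingly general attacks of this kind. Their revenue depends on the payout scheme only through the \emph{reward fractions}, i.e., the expected parts of the pool blocks that are paid to the adversary.

The main result of Doger and Ulukus~\cite{DU} gives these fractions for T-PAW under PPLNS, PROP and EXP (Theorems~1--3 there, with Theorems~5 and~6 as the exact and formal versions). The difficulty is that a pool block pays for work done in earlier attack cycles. For PPLNS, \cite{DU} solves a renewal equation with the renewal function, splits the solution into two terms, applies the key renewal theorem to each, and evaluates the resulting constant through second moments. For PROP, it differentiates a three-variable Laplace transform of a recurrent Markov chain. For EXP, it derives a separate transform recursion. We know of no other proof.

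The PPLNS step is an instance of the second-order expansion of a process with regenerative increments; see~\cite{smith,brown} and~\cite[Sec.~5]{janson}, and~\cite{lindvall92} for a coupling proof in the case of the renewal function. Quoting that expansion would only move the work elsewhere. We show that it is not needed, because the attack already contains a Poisson stream of restarts. Our contributions are as follows (see also Table~\ref{tab:compare}):
\begin{itemize}
\item We prove the PPLNS theorem by cutting the window at the last marked restart. The older part has exactly the long-run composition in expectation, by the memoryless property. The newer part is the current cycle together with a geometric number of earlier cycles.
\item The same argument expresses the constant of~\cite{DU} through first moments only, and bounds the unspecified vanishing terms by an explicit quantity that decays exponentially in the window size.
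\item We remove the separate analysis of PROP. At decay rate zero, the EXP recursion becomes two scalar linear equations, which give the PROP formulas of~\cite{DU}.
\end{itemize}
The EXP recursion and the argument for Power Adjusting Hopping (PAH)~\cite[Theorem~4]{DU} are due to Doger and Ulukus. We prove them in condensed form and claim no new idea there. Thus all six theorems of~\cite{DU} are covered, and none of its lemmas is assumed.

The ideas behind the marks are classical. Separating a state-independent part from a transition rate is the splitting technique that goes back to Doeblin; see~\cite{nummelin}. Hazard rates are used to obtain convergence rates for renewal processes in~\cite{lindvall86,berenhaut,gabriel}. In particular, \cite[Sec.~5]{gabriel} obtains the minimum hazard rate as an exponent, as we do. Lemma~\ref{lem:past} is a form of the principle that Poisson arrivals see time averages~\cite{wolff}, and conditioning on the last restart is standard for processes with Poissonian resetting~\cite{evans}. What we add is to locate this structure in T-PAW and to read the reward fractions off it.

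\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Topic} & \textbf{Proof in \cite{DU}} & \textbf{This paper}\\
\hline
PPLNS & Renewal equation, renewal function, key renewal theorem (twice) & Memoryless property and one linear equation\\
\hline
PPLNS constant and error & Second moments; no rate & First moments; explicit exponential bound\\
\hline
PROP & Three-variable transform and its partial derivatives & Zero-decay case of EXP; two scalar equations\\
\hline
EXP & Transform recursion for a positive recurrent chain & Same recursion; stationarity from the last mark\\
\hline
\end{tabularx}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{System Model}
We use the model of~\cite{DU}; Table~\ref{tab:notation} lists the notation. A party with hash fraction $z$ finds blocks as a Poisson process of rate $z\lambda_1$, independently of the other parties. The adversary has the fraction $\alpha$, the honest members of the target pool have $\beta>0$, and the outside miners have $\xi=1-\alpha-\beta$, where $\alpha+\beta<\frac12$. Each block that stays in the longest chain is \emph{canonical} and pays one unit. The \emph{revenue ratios} $\rho_A,\rho_P,\rho_R$ are the long-run fractions of these payments that go to the three parties, in the order above.

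\emph{Blockwork:} In \emph{mode} $i$, the adversary puts the part $p_i\in[0,1]$ of its power in the pool and mines solo with the rest. The pool then has the hash fraction $a_i$ and performs $\lambda_1a_i$ units of \emph{blockwork} per unit time, of which the fraction $a_i'$ is adversarial. Shares are treated as a continuous flow of blockwork. Per unit of pool blockwork, a party with hash fraction $z$ finds blocks at rate $z/a_i$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Parameter & Description/Value\\
\hline
$q_i,\ a_i,\ a_i'$ & $1-p_i,\quad \beta+\alpha p_i,\quad \alpha p_i/a_i$\\
$\beta'$ & $\beta/(\alpha+\beta)$\\
$\gamma$ & fraction of outside miners that mine on a released block\\
$\rat$ & $1$ if the pool manager is rational, $0$ otherwise\\
$\pi_A,\ \pi_P,\ \pi_R$ & $\alpha q_2/(1-\alpha p_2),\quad \beta/(1-\alpha p_2),\quad \xi/(1-\alpha p_2)$\\
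$T,\ \hT$ & withholding deadline,\quad $\lambda_1a_2T$\\
$\mu_2,\ \theta$ & $(1-\alpha p_2)/a_2,\quad e^{-\mu_2\hT}$\\
$c$ & $\gamma\xi+\alpha q_3+a_3\rat$\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Block-Dependent Payout Schemes}
A canonical pool block pays for work submitted before the manager received it.

\subsubsection{$W$-PPLNS} The reward is divided in proportion to the last $W>0$ units of pool blockwork.

\subsubsection{PROP and EXP} The instants at which the manager receives pool blocks that end up canonical divide time into \emph{rounds}. Blockwork of age $t$, measured in time, has the weight $e^{-\lambda_dt}$. The \emph{score} $Z$ of a round is its total weighted blockwork, and $Z_A$ is the adversarial part of $Z$. The block that closes the round pays $Z_A/Z$ to the adversary. EXP is the case $\lambda_d>0$, and PROP is the case $\lambda_d=0$.

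\section{Power Adjusting Withholding Attacks}
\subsection{The Attack Cycle}
T-PAW is a sequence of i.i.d.\ cycles. A cycle has up to three phases, and phase $i$ is mined in mode $i$.
\begin{enumerate}
\item \emph{First phase:} It lasts until the first block. If the adversary finds this block in the pool (probability $\alpha p_1$), it withholds the block and phase~2 begins. Otherwise the block is published and the cycle ends.
\item \emph{Withholding phase:} Further adversarial pool blocks only replace the withheld one. If no other block appears within time $T$ (probability $\theta$), the withheld block is released and the cycle ends. Otherwise, the first other block is a solo, honest pool or outside block, with probabilities $\pi_A,\pi_P,\pi_R$. In the first two cases, that block is published, the withheld one is discarded and the cycle ends. In the third case, the withheld block is released and phase~3 begins.
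\item \emph{Fork race phase:} The solo adversary and a fraction $\gamma$ of the outside miners mine on the released block. The pool does so if and only if its manager is rational. The next block is published, decides the race and ends the cycle.
\end{enumerate}
We allow $0\le T\le\infty$. PAW is the case $T=\infty$, and FAW has in addition $p_1=p_2=p_3$. Terms and statements that refer to events of probability zero are omitted.

Let $\hQ_1,\hQ_2,\hQ_3$ be independent, where $\hQ_1$ and $\hQ_3$ are exponential with means $a_1$ and $a_3$, and $\hQ_2$ is exponential with rate $\mu_2$ conditioned to be below $\hT$. We write
\begin{align}
\nu_1=\E[\hQ_2]=\frac1{\mu_2}-\frac{\theta\hT}{1-\theta}.
\end{align}
The winner of a race between exponential clocks is independent of the winning time. Hence, given the outcome of a cycle, its phases have the blockworks $\hQ_i$, with $\hT$ in place of $\hQ_2$ if the deadline is reached. Table~\ref{tab:types} lists the four types $x$ of canonical pool blocks, together with the blockwork $Y_i$ done in phase $i$ of the current cycle before the block is received.

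\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\toprule
$x$ & Canonical pool block & $(Y_1,Y_2,Y_3)$ & Mean number $N_x$ per cycle\\
\midrule
$1$ & honest pool block in phase 1 & $(\hQ_1,0,0)$ & $\beta$\\
$s$ & block released at the deadline & $(\hQ_1,\hT,0)$ & $\alpha p_1\theta$\\
$u$ & honest pool block in phase 2, or released block that wins its race & $(\hQ_1,\hQ_2,0)$ & $\alpha p_1(1-\theta)(\pi_P+\pi_Rc)$\\
$f$ & pool block that decides a race & $(\hQ_1,\hQ_2,\hQ_3)$ & $\alpha p_1(1-\theta)\pi_Ra_3$\\
\bottomrule
\end{tabular}
\caption{The types of canonical pool blocks.}
\label{tab:types}
\end{table}

We index the cycles by all integers. Starting at a finite time instead changes only the payouts within the first window or the first round. The \emph{reward fraction} $r_x$ is the expected payment to the adversary from a block of type $x$. The payouts of a cycle are a fixed function of that cycle and the earlier ones, so the ergodic theorem gives
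\begin{align}
\rho_A=\frac{\alpha q_1+\alpha p_1(1-\theta)(\pi_A+\pi_R\alpha q_3)+\sum_xN_xr_x}{1+\alpha p_1(1-\theta)\pi_R},\qquad
\rho_P=\frac{\sum_xN_x(1-r_x)}{1+\alpha p_1(1-\theta)\pi_R},
\end{align}
and $\rho_R=1-\rho_A-\rho_P$. Here, the denominator counts one canonical block per cycle and one more per race, and the first two terms in the numerator of $\rho_A$ count the solo blocks. It remains to find the $r_x$.

\subsection{Reward Fractions}
\subsubsection{Reward Fractions for $W$-PPLNS}
The mean blockworks of the three phases per cycle are
\begin{align}
m_1=a_1,\qquad m_2=\frac{\alpha p_1(1-\theta)}{\mu_2},\qquad m_3=\alpha p_1(1-\theta)\pi_Ra_3.
\end{align}
Thus the blockwork $S$ of a cycle has the mean $\E[S]=m_1+m_2+m_3$, and the long-run adversarial fraction of the blockwork is
\begin{align}
\xb=\frac{m_1a_1'+m_2a_2'+m_3a_3'}{\E[S]}.\label{eq:xbar}
\end{align}
The \emph{excess} of a stretch of blockwork is its adversarial part minus $\xb$ times its length. At a block of type $x$, the current cycle has the length $L_x=Y_1+Y_2+Y_3$ and the mean excess $b_x$, where
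\begin{align}
b_1=(a_1'-\xb)a_1,\quad b_s=b_1+(a_2'-\xb)\hT,\quad b_u=b_1+(a_2'-\xb)\nu_1,\quad b_f=b_u+(a_3'-\xb)a_3.
\end{align}
To match the statements of~\cite{DU}, let $a'(\sigma)$ be the adversarial fraction at position $\sigma$ of a cycle, let $\Psi=\int_0^Sa'(\sigma)(S-\sigma)\,d\sigma$, and let $H(v)$ be the expected adversarial part of the last $v$ units of blockwork before a cycle start. The following is proved in Appendix~\ref{app:pplns}.

\begin{theorem}\label{thm:pplns}
Under $W$-PPLNS, for every $W>0$ and $x\in\{1,s,u,f\}$,
\begin{align}
\Big|\,r_x-\xb-\frac{b_x+d}{W}\Big|\le\frac{\E[e^{\beta'L_x}]}{\beta'W}\,e^{-\beta'W},\label{eq:pplns}
\end{align}
where $\E[e^{\beta'L_x}]$ is finite and does not depend on $W$, and
\begin{align}
d=-\frac{m_1b_1+m_2b_u+m_3b_f}{\E[S]}=\frac{\xb\,\E[S^2]}{2\E[S]}-\frac{\E[\Psi]}{\E[S]}.\label{eq:d}
\end{align}
The exact value is
\begin{align}
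r_x=\frac1W\,\E\bigg[\sum_{i=1}^3a_i'\min\Big\{Y_i,\Big(W-\sum_{j>i}Y_j\Big)^+\Big\}+H\big((W-L_x)^+\big)\bigg].\label{eq:exact}
\end{align}
\end{theorem}

\begin{remark}
Equation~\eqref{eq:pplns}, with the second form of $d$, is~\cite[Theorem~1]{DU} with an error bound added, and \eqref{eq:exact} is~\cite[Theorem~5]{DU}. We do not claim that the exponent $\beta'$ is optimal, and the bound can be loose for small windows.
\end{remark}

\subsubsection{Reward Fractions for PROP}
Define the constants
\begin{gather}
\varepsilon=\alpha p_1\pi_R(1-\gamma)\xi,\qquad \eta_3=\alpha p_1(1-\theta)\pi_R(\alpha q_3+\gamma\xi),\\
\eta_0=\beta+\alpha p_1\big(\theta+(1-\theta)(\pi_P+\pi_Ra_3)\big),
\end{gather}
and the following functions of $s\ge0$:
\begin{gather}
\phi_1=\frac1{1+a_1s},\qquad \phi_2=\frac{\mu_2(1-\theta e^{-s\hT})}{\mu_2+s},\qquad \hat\phi_2=-\frac{d\phi_2}{ds},\qquad \phi_3=\frac1{1+a_3s},\\
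B=\alpha p_1\pi_A+\varepsilon\phi_3,\qquad D=1-\phi_1(\xi+\alpha q_1+\phi_2B),\\
K=\frac{\phi_1}{D}(\eta_0+\eta_3\phi_3),\qquad K_2=\frac{\phi_1}{D}B\hat\phi_2K,\qquad K_3=\frac{\phi_1}{D}a_3\phi_3^2(\eta_3+\varepsilon\phi_2K).\label{eq:K}
\end{gather}
For the round-based schemes, $r_m$ denotes the reward fraction of a block of type $f$ when the manager is not rational. The next two theorems are~\cite[Theorems~2, 3 and~6]{DU}, and they are proved together in Appendix~\ref{app:round}.

\begin{theorem}\label{thm:prop}
Under PROP, $r_f=\rat a_3'+(1-\rat)r_m$ and, for $x\in\{1,s,u,m\}$,
\begin{align}
r_x=a_1'+(a_2'-a_1')\,\omega_2^x+(a_3'-a_1')\,\omega_3^x.\label{eq:prop}
\end{align}
Here, $\omega_i^x$ is the expected fraction of the blockwork of the paid round that is done in mode $i$. It equals the integral over $s\in(0,\infty)$ of the corresponding entry of
\begin{align}
\renewcommand{\arraystretch}{1.35}
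\begin{array}{c|c|c}
x& i=2& i=3\\\hline
1& K_2& K_3\\
s& e^{-s\hT}(\hT K+K_2)& e^{-s\hT}K_3\\
u& (\hat\phi_2K+\phi_2K_2)/(1-\theta)& \phi_2K_3/(1-\theta)\\
m& \phi_3(\hat\phi_2K+\phi_2K_2)/(1-\theta)& \phi_2\phi_3(a_3\phi_3K+K_3)/(1-\theta)
\end{array}\label{eq:omega}
\end{align}
\end{theorem}

\subsubsection{Reward Fractions for EXP}
A phase of mode $i$ and duration $t$ multiplies the existing score by $\chi$ and adds its own score $J$:
\begin{align}
(Z,Z_A)\mapsto(\chi Z+J,\ \chi Z_A+a_i'J),\qquad \chi=e^{-\lambda_dt},\quad J=\lambda_1a_i\int_0^te^{-\lambda_dt'}dt'.\label{eq:update}
\end{align}
For $\lambda_d>0$, we have $J=\lambda_1a_i(1-\chi)/\lambda_d$. For a pair of functions $\ell=(\cL,\cL_A)$ on $[0,\infty)$, let
\begin{align}
(\cG\ell)(s)=\E\Big[e^{-sJ}\big(\cL(\chi s),\ \chi\cL_A(\chi s)+a_i'J\cL(\chi s)\big)\Big].\label{eq:G}
\end{align}
We write $\cG_i$ for mode $i$ with $t=\hQ_i/(\lambda_1a_i)$, and $\cG_T$ for mode $2$ with $t=T$. The \emph{transform} of a random score is the pair $(\E[e^{-sZ}],\E[Z_Ae^{-sZ}])$, so the zero score has the transform $\ell_0=(1,0)$. The \emph{carry} is the score of the open round at a cycle start.

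\begin{theorem}\label{thm:exp}
For every $\lambda_d\ge0$, the transform $\ell$ of the carry is the unique bounded measurable solution of
\begin{align}
\ell=\eta_0\ell_0+\eta_3\cG_3\ell_0+(\xi+\alpha q_1)\cG_1\ell+(1-\theta)\alpha p_1\pi_A\,\cG_2\cG_1\ell+(1-\theta)\varepsilon\,\cG_3\cG_2\cG_1\ell.\label{eq:fixed}
\end{align}
For $x=1,s,u,m$, let $\cL_A^x$ be the second component of $\cG_1\ell$, $\cG_T\cG_1\ell$, $\cG_2\cG_1\ell$, $\cG_3\cG_2\cG_1\ell$, respectively. Then,
\begin{align}
r_x=\int_0^\infty\cL_A^x(s)\,ds,\qquad r_f=\rat a_3'+(1-\rat)r_m.\label{eq:exp}
\end{align}
\end{theorem}

\section{Power Adjusting Hopping Attacks}
Under PAH, every block is published at once. The adversary mines in mode $y$ for the first $t^*\ge0$ time units of each round and in mode $o$ afterwards, with allocations $p_y,p_o\in[0,1]$. Let
\begin{align}
y^*=\lambda_1a_yt^*,\qquad e^*=e^{-y^*},\qquad \chi^*=e^{-\lambda_dt^*},\qquad \kappa_o=\frac{\lambda_1a_o}{\lambda_d},\qquad E_1(y)=\int_y^\infty\frac{e^{-v}}{v}\,dv,
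\end{align}
with $yE_1(y)=0$ at $y=0$. The following is~\cite[Theorem~4]{DU}; its proof is in Appendix~\ref{app:hop}.

\begin{theorem}\label{thm:hop}
Under PAH with PROP or EXP, every block is canonical, i.e., the block redundancy ratio is $1$, and
\begin{gather}
(\rho_A,\rho_P,\rho_R)=\frac{(n_S+r_h,\ 1-r_h,\ n_R)}{n_S+n_R+1},\label{eq:hoprho}\\
n_R=\frac{\xi}{a_y}(1-e^*)+\frac{\xi}{a_o}e^*,\qquad n_S=\frac{\alpha q_y}{a_y}(1-e^*)+\frac{\alpha q_o}{a_o}e^*,
\end{gather}
where the reward fraction $r_h$ of a pool block is
\begin{align}
r_h^{\rm PROP}&=a_y'(1-e^*)+a_o'e^*+(a_y'-a_o')\,y^*E_1(y^*),\label{eq:hopprop}\\
r_h^{\rm EXP}&=a_y'(1-e^*)+e^*\int_0^1\kappa_ov^{\kappa_o-1}\,\frac{\alpha p_y(1-\chi^*)v+\alpha p_o(1-v)}{a_y(1-\chi^*)v+a_o(1-v)}\,dv.\label{eq:hopexp}
\end{align}
\end{theorem}

\section{Conclusion}
We gave a simpler proof of the T-PAW reward fractions of~\cite{DU} in the original model. Honest pool blocks restart the attack at a rate of at least $\beta'$ per unit of blockwork. Under PPLNS, the work before the last marked restart has zero mean excess, which removes the need for the key renewal theorem and gives an exponential error bound. Under PROP and EXP, that work has already been settled, and one recursion covers both schemes.

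\appendices

\section{Reward Fractions for $W$-PPLNS}\label{app:pplns}
\subsection{Marked Blocks}
In this appendix, all positions and lengths are measured in pool blockwork. In mode $i$, honest pool blocks arrive at the rate $\beta/a_i\ge\beta'$. We may therefore generate them with two independent clocks: \emph{marks}, at the constant rate $\beta'$, and unmarked blocks, at the rate $\beta/a_i-\beta'$. This does not change the law of the attack. In every phase, a mark ends the cycle, and we then call the cycle \emph{marked}. The cycles, with their marks, are still i.i.d.

An \emph{epoch} is the stretch from one mark to the next. Since the rate of the marks does not depend on the phase, an epoch is obtained by running the attack with the mark clock switched off and stopping it at an \emph{independent} position $M$, which is exponential with rate $\beta'$. Let $a^\circ(\sigma)$ be the adversarial fraction at position $\sigma$ of this mark-free attack.

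Fix a cycle start. We call the unmarked cycles between the last mark and this start the \emph{run}, and denote its length by $R$. The run is empty if the preceding cycle is marked.

\begin{lemma}\label{lem:past}
For all real $v$, $\Prob(R>v)\le e^{-\beta'v}$. Given the run, the expected adversarial fraction at any fixed distance $w>0$ before the last mark is exactly $\xb$.
\end{lemma}

\begin{Proof}
The cycles are i.i.d., and each is marked with probability at least $\beta'a_1>0$. Hence, the marks cut the past into the run and a sequence of i.i.d.\ epochs that is independent of the run. An epoch consists of a geometric number of unmarked cycles followed by a marked one, and the run has the law of an epoch without its last cycle. Thus $\Prob(R>v)\le\Prob(M>v)\le e^{-\beta'v}$.

Going backwards from the last mark, the epoch lengths are i.i.d.\ copies of $M$. By the memoryless property, the distance from the point $w$ units before the last mark back to the start of its own epoch has the law of $M$. The lengths are independent of the copies of $a^\circ$ that fill the epochs. So the expected fraction at this point is $\E[a^\circ(M)]$, whatever $w$ is. By the law of large numbers for the cycles, the average fraction over $0<w<v$ tends to $\xb$ as $v\to\infty$. By bounded convergence, the constant $\E[a^\circ(M)]$ is $\xb$.
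\end{Proof}

\begin{lemma}\label{lem:run}
The mean excess of the run equals both expressions in~\eqref{eq:d}.
\end{lemma}

\begin{Proof}
Denote this mean by $d$; it is finite since $\E[R]\le1/\beta'$. Let $A(\sigma)$ be the excess of the first $\sigma$ units of a cycle, so that $\E[A(S)]=0$ by~\eqref{eq:xbar}. If the last cycle is marked, the run is empty. Otherwise, it is that cycle preceded by an independent copy of the run. Hence, $d=\E[A(S);\text{unmarked}]+\Prob(\text{unmarked})\,d$, and since $\E[A(S);\text{unmarked}]=-\E[A(S);\text{marked}]$,
\begin{align}
d=-\E[A(S)\mid\text{marked}].\label{eq:dmark}
\end{align}
Marks arrive at the rate $\beta'$ throughout a cycle, so a cycle ends with a mark in phase $i$ with probability $\beta'm_i$. For $i=1,2,3$, this mark is a block of type $1,u,f$, and the conditional mean of $A(S)$ is $b_1,b_u,b_f$, respectively. Thus \eqref{eq:dmark} is the first expression in~\eqref{eq:d}.

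For the second expression, write $S=\min\{S^\circ,M\}$, where $S^\circ$ is the length of the mark-free cycle, and extend $A$ to $[0,S^\circ]$ along that cycle. Since $M$ is independent of that cycle and has the density $\beta'\Prob(M>\sigma)$,
\begin{align}
\E[A(S);\text{marked}]=\E\int_0^{S^\circ}A(\sigma)\,\beta'\Prob(M>\sigma)\,d\sigma=\beta'\,\E\int_0^SA(\sigma)\,d\sigma=\beta'\,\E\Big[\Psi-\frac{\xb S^2}{2}\Big].
\end{align}
It remains to divide by $\Prob(\text{marked})=\beta'\E[S]$.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:pplns}}
The quantity $W(r_x-\xb)$ is the mean excess of the window. Read backwards from the block, the past consists of the current cycle, of length $L_x$, then the run, and then the work before the last mark. The current cycle is independent of the rest. Given the current cycle and the run, the part of the window before the last mark has a fixed length, and it has zero mean excess by Lemma~\ref{lem:past}. Hence, $W(r_x-\xb)$ is the mean excess of the last $\min\{W,L_x+R\}$ units.

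By Lemma~\ref{lem:run}, the last $L_x+R$ units have the mean excess $b_x+d$. The excess of a stretch is at most its length in absolute value, so Lemma~\ref{lem:past} gives
\begin{align}
\big|W(r_x-\xb)-b_x-d\big|\le\E\big[(L_x+R-W)^+\big]=\int_W^\infty\Prob(R>v-L_x)\,dv\le\E[e^{\beta'L_x}]\,\frac{e^{-\beta'W}}{\beta'}.
\end{align}
This is~\eqref{eq:pplns}. The $Y_i$ are independent, and each is constant or stochastically dominated by an exponential variable with rate $1/a_1$, $\mu_2$ or $1/a_3$. These rates exceed $1\ge\beta'$ because $\alpha+\beta<\frac12$, so $\E[e^{\beta'L_x}]<\infty$.

Finally, the window contains $\min\{Y_i,(W-\sum_{j>i}Y_j)^+\}$ units of phase $i$ of the current cycle and $(W-L_x)^+$ units of the earlier cycles, which are independent of it. This is~\eqref{eq:exact}.\hfill$\blacksquare$

\section{Reward Fractions for PROP and EXP}\label{app:round}
\subsection{Proof of Theorem~\ref{thm:exp}}
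A mark is a canonical pool block, so it closes the round. Hence, the carry is a function of the run. It has the same law at every cycle start and is independent of the cycle that starts there. Its transform is bounded, because $Z_A\le Z\le R$ and $\E[R]<\infty$.

By~\eqref{eq:update} and~\eqref{eq:G}, appending an independent phase to a score applies the operator of that phase to the transform. As in~\cite{DU}, we sort the cycles by what they do to the carry:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
The cycle ends with & Probability & Transform of the next carry\\
\midrule
a pool block & $\eta_0$ & $\ell_0$\\
a solo or outside block on the released block & $\eta_3$ & $\cG_3\ell_0$\\
a solo or outside block in phase 1 & $\xi+\alpha q_1$ & $\cG_1\ell$\\
a solo block in phase 2 & $(1-\theta)\alpha p_1\pi_A$ & $\cG_2\cG_1\ell$\\
an outside block that orphans the released block & $(1-\theta)\varepsilon$ & $\cG_3\cG_2\cG_1\ell$\\
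\bottomrule
\end{tabular}
\end{center}
In the second row, a new round begins at the release. In the last three rows, the cycle has no canonical pool block. The next carry again has the transform $\ell$, which gives~\eqref{eq:fixed}.

The last three probabilities sum to $1-\eta_0-\eta_3\le1-\beta$, and $e^{-sJ},\chi\le1$. For the difference of two bounded solutions, the supremum norm of the first component is therefore at most $1-\beta$ times itself, so this component vanishes. The same bound then applies to the second component. This proves uniqueness.

A block of type $1$, $s$ or $u$ pays for the carry followed by the phases in Table~\ref{tab:types}. So does a block of type $f$ if the manager is not rational, since it orphans the released block. These four paid scores have the transforms listed in the theorem. They satisfy $Z>0$ almost surely, so Tonelli's theorem gives $\E[Z_A/Z]=\int_0^\infty\E[Z_Ae^{-sZ}]\,ds$. If the manager is rational, a block of type $f$ confirms the released block. Its round is then the race alone, which pays $a_3'$. This proves~\eqref{eq:exp}.\hfill$\blacksquare$

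\subsection{Proof of Theorem~\ref{thm:prop}}
The formula for $r_f$ is part of Theorem~\ref{thm:exp}. Since $r_x=\sum_ia_i'\omega_i^x$ and $\sum_i\omega_i^x=1$, we have~\eqref{eq:prop}. It remains to compute $\omega_i^x$ for a fixed $i\in\{2,3\}$.

In the preceding proof, the numbers $a_j'$ only specify how much of the work of mode $j$ is counted in $Z_A$. We may therefore replace them in~\eqref{eq:update} and~\eqref{eq:G} by $h_j=\mathbf{1}\{j=i\}$, and the integral in~\eqref{eq:exp} becomes $\omega_i^x$.

For $\lambda_d=0$, we have $\chi=1$, and $J$ is the blockwork of the phase. Write a pair $(\cL,\cL_A)$ as $\cL+\iota\cL_A$, with the rule $\iota^2=0$. Then the operator~\eqref{eq:G} of a phase of mode $j$ is multiplication by $\E[e^{-sJ}(1+\iota h_jJ)]$, i.e.,
\begin{align}
\cG_1=\phi_1,\qquad \cG_T=e^{-s\hT}(1+\iota h_2\hT),\qquad \cG_2=\frac{\phi_2+\iota h_2\hat\phi_2}{1-\theta},\qquad \cG_3=\phi_3+\iota h_3a_3\phi_3^2.
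\end{align}
Let $\cG_1\ell=k+\iota k_i$. Multiplying~\eqref{eq:fixed} by $\phi_1$ and comparing the two components gives
\begin{align}
Dk=\phi_1(\eta_0+\eta_3\phi_3),\qquad Dk_i=\phi_1\Big(h_2B\hat\phi_2k+h_3a_3\phi_3^2(\eta_3+\varepsilon\phi_2k)\Big).
\end{align}
Since $\phi_1,\phi_3\le1$ and $\phi_2\le1-\theta$, we have $D\ge\eta_0+\eta_3>0$. Hence, $k=K$ and $k_i=K_i$ by~\eqref{eq:K}. The four rows of~\eqref{eq:omega} are the coefficients of $\iota$ in the products of $K+\iota K_i$ with $1$, $\cG_T$, $\cG_2$ and $\cG_3\cG_2$.\hfill$\blacksquare$

\section{Revenue Ratios of Power Adjusting Hopping}\label{app:hop}
We prove Theorem~\ref{thm:hop}, following~\cite{DU}. In both modes, pool blocks arrive at rate $1$ per unit of blockwork. Hence, the rounds are i.i.d., and the blockwork $Y$ of a round is exponential with rate $1$. On average, a round has $\E[\min\{Y,y^*\}]=1-e^*$ units in mode $y$ and $e^*$ units in mode $o$. In mode $j$, outside and solo blocks arrive at the rates $\xi/a_j$ and $\alpha q_j/a_j$ per unit. So a round contains one pool block and, on average, $n_R$ outside and $n_S$ solo blocks. No fork occurs, and the law of large numbers gives~\eqref{eq:hoprho}.

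With probability $1-e^*$, the round ends in mode $y$ and pays $a_y'$. Otherwise, under PROP, it pays $a_o'+(a_y'-a_o')y^*/Y$, and integrating over $Y>y^*$ gives~\eqref{eq:hopprop}. Under EXP, given that mode $o$ is reached, its duration is exponential with rate $\lambda_1a_o$, so its discount factor $v$ has the density $\kappa_ov^{\kappa_o-1}$ on $(0,1)$. By~\eqref{eq:update}, the paid score is $Z=\frac{\lambda_1}{\lambda_d}\big(a_y(1-\chi^*)v+a_o(1-v)\big)$, and $Z_A$ is the same expression with $\alpha p_j$ in place of $a_j$. Averaging $Z_A/Z$ gives~\eqref{eq:hopexp}.\hfill$\blacksquare$

\end{document}
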